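\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\abs}[1]{\left| #1\right|}
\newcommand{\paren}[1]{\left( #1\right)}
\newcommand{\scal}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\allowdisplaybreaks

\title{How stable is Ridge regression?\\ Exact $L^q$ rates and the maximal projection constant}
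\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $L^q$ stability of a learning algorithm is the $L^q$ norm of the change in its test loss when one training point is removed. We determine its worst-case value for Ridge regression. With $n$ observations, covariates in the ball of radius $B_X$ of $\R^d$, and $\rho=B_X^2/\lambda\in[1,n]$, it is of order $n^{-1}\rho^{2-2/q}\min(d,\rho)^{(2/q-3/2)_+}$ for every $q\in[1,\infty]$. The dimension therefore matters exactly when $q<4/3$. For $q=1$ we also find the constant. In fixed dimension and for $1\ll\rho\ll n$, the stability is equivalent to $2\Lambda_d/n$, where $\Lambda_d$ is the largest projection constant of a $d$-dimensional normed space. No consistent algorithm for linear regression does better, and none has worst-case $L^q$ stability of order $1/n$ for any $q>1$. As a consequence of the case $q=2$, the Leave-one-Out estimates the prediction error of Ridge at the rate $\sqrt{\rho/n}$, which no estimator can improve.
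\end{abstract}

\section{Introduction}

The penalty of a regularised estimator is usually chosen by cross-validation, and for Ridge regression the natural choice is the Leave-one-Out (LoO), which has a closed form. The penalties that predict well tend to zero as the sample grows. A useful guarantee on the LoO must therefore have the right dependence on the penalty $\lambda$ as well as on the sample size $n$.

Most such guarantees go through stability. \citet{CG16} introduced $L^q$ stability, a scale running from hypothesis stability at $q=1$ \citep{DW79,KR99} to uniform stability at $q=\infty$ \citep{BE02}, and derived moment and exponential bounds for the LoO from it. The step from stability to generalisation has since been sharpened by \citet{AS19} and \citet{YL23} for finite $q$, and by \citet{BKZ20} and \citet{NN26} for $q=\infty$. These results take the stability as an input. We ask about the input itself: \emph{what is the $L^q$ stability of Ridge regression, and can any algorithm solving the same problem be more stable?}

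Let $B_X$ bound the norm of the covariates and set $\rho=B_X^2/\lambda$. For $\rho\geq1$, \citet[Theorem~1]{CG16} bound the $L^q$ stability of Ridge by a multiple of $\norm{Y}_{2q}^2\,\rho^3/n$, and \citet{AS19} work with a bound of the same order. For bounded labels, the strong convexity argument of \citet{BE02} gives $\rho^2/n$, and $\rho/n$ if the predictions are also assumed to be bounded. \citet[Proposition~5.4]{LB23} obtain $\rho^2/n$ for the change in the predictions. In none of these bounds does the power of $\rho$ depend on $q$, so they do not show what is gained by weakening uniform stability.

Three other lines of work are related. Exchangeability and leverage scores give sharp bounds on the average change of the loss \emph{at the removed point}, and hence on the expected risk \citep{FW02,GS18,MR22,VZ23}. We borrow this device. Those bounds involve the diagonal of the hat matrix, whereas $L^q$ stability involves the absolute values of its off-diagonal entries. Next, \citet{ZRM26} bound related stability coefficients when $d$ is proportional to $n$, under regularity conditions on the distribution. Finally, \citet{CLB26} study the accuracy that an estimator can reach under a stability constraint.

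\paragraph{Our main contributions.}
We consider the worst case over all distributions with bounded covariates, normalised by $\norm{Y}_{2q}^2$.
$(i)$ We find the order of the $L^q$ stability of Ridge, up to numerical constants, jointly in $n$, $d$, $q$ and $\rho\in[1,n]$ (Theorem~\ref{thm.rate}). It is $\sqrt{\min(d,\rho)}/n$ at $q=1$, $\sqrt\rho/n$ at $q=4/3$, $\rho/n$ at $q=2$ and $\rho^2/n$ at $q=\infty$, with a single change of regime at $q=4/3$.
$(ii)$ For $q=1$ we identify the leading constant (Theorem~\ref{thm.constant}). It is given by the maximal projection constant of Banach space theory. For instance, when $1\ll\rho\ll n$, the hypothesis stability is equivalent to $8/(3n)$ with two covariates and to $(1+\sqrt5)/n$ with three.
$(iii)$ We show that the lower bounds hold asymptotically for every consistent algorithm (Theorem~\ref{thm.all}). In particular, linear regression can be solved with worst-case $L^q$ stability $O(1/n)$ if and only if $q=1$.

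Section~\ref{sec.rate} sets up the framework and proves the rates. Section~\ref{sec.constant} treats the constant, and Section~\ref{sec.all} treats arbitrary algorithms. Section~\ref{sec.loo} draws the consequence for the LoO, Section~\ref{sec.persp} lists what remains open, and Appendix~\ref{sec.app} gathers the known results that we use.

\section{Stability of the Ridge regression algorithm}\label{sec.rate}

This section determines the worst-case $L^q$ stability of Ridge up to numerical constants.

\subsection{Framework and notation}

Let $n\geq2$ and let $Z_i=(X_i,Y_i)\in\R^d\times\R$, $0\leq i\leq n$, be independent with common law $P$. The training sample is $\D=(Z_1,\dots,Z_n)$, the test point is $Z_0$, and $\tau_j(\D)$ is $\D$ without $Z_j$. An algorithm $\A$ maps a sample of any size to a predictor $x\mapsto\A(\D,x)$, regardless of the order of the sample. The cost is $c(y,y')=(y-y')^2$. We write $|\cdot|_2$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, $\norm{\cdot}_q$ for the $L^q$ norm of a random variable, and $\preceq$ for the order on symmetric matrices. The letters $C$ and $\kappa$ denote positive numerical constants, which may change from line to line.

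\paragraph{Assumption.} Our only assumption on the covariates is
\begin{equation}\label{XBd}
|X|_2\leq B_X\quad\text{a.s.}\tag{\textbf{XBd}}
\end{equation}

\begin{defn}[Worst-case $L^q$ stability]
For $q\in[1,\infty]$, the $L^q$ stability of $\A$ under $P$ \citep[Definition~1]{CG16} is
\[
\St_q(\A,n)=\norm{\Delta}_q,\qquad \Delta=c\paren{\A(\D,X_0),Y_0}-c\paren{\A(\tau_1(\D),X_0),Y_0}.
\]
Its worst-case value $\St_q^\star(\A,n)$ is the supremum of $\St_q(\A,n)/\norm{Y}_{2q}^2$ over all $P$ satisfying \eqref{XBd} and $0<\norm{Y}_{2q}<\infty$.
\end{defn}

The Ridge algorithm predicts $\scal{\A_\lambda(\D),x}$, where
\[
\A_\lambda(\D)=\underset{\beta\in\R^d}{\arg\min}\ \Big\{\frac1n\sum_{i=1}^n\paren{Y_i-\scal{X_i,\beta}}^2+\lambda|\beta|_2^2\Big\}.
\]
Throughout the paper,
\[
\rho=\frac{B_X^2}{\lambda},\qquad m=\min(d,\lfloor\rho\rfloor),\qquad \Psi_q(d,\rho)=\rho^{2-2/q}\,m^{(2/q-3/2)_+}.
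\]
Dividing $X$ by $B_X$ and $\lambda$ by $B_X^2$ leaves the predictions unchanged, so we take $B_X=1$ in all proofs.

\subsection{A change of regime at $q=4/3$}

\begin{thm}\label{thm.rate}
For all $n\geq2$, $d\geq1$, $q\in[1,\infty]$ and $1\leq\rho\leq n$,
\[
\kappa\,\frac{\Psi_q(d,\rho)}{n}\ \leq\ \St_q^\star(\A_\lambda,n)\ \leq\ C\,\frac{\Psi_q(d,\rho)}{n}.
\]
The lower bound is reached with labels in $\{0,1\}$.
\end{thm}

For $q\geq4/3$ the worst case occurs in dimension one, up to a constant, and for $q<4/3$ it uses $m$ dimensions. The reason can be seen on the example of Lemma~\ref{lem.lower}. There, a fraction of about $k/\rho$ of the points have unit norm and are spread over $k$ dimensions. Their residuals are of order $\sqrt{\rho/k}$, and the entry of the hat matrix linking two of them is of order $\rho/(n\sqrt k)$. Thus $|\Delta|$ is of order $\rho^2k^{-3/2}/n$ with probability about $(k/\rho)^2$, and increasing $k$ increases $\norm{\Delta}_q$ exactly when $2/q>3/2$.

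Three lemmas lead to the upper bound and a fourth gives the lower bound. The first two express everything through the Ridge fit on \emph{all} the points $Z_0,\dots,Z_n$. Put $\mu=(n-1)\lambda$ and $h=1/\mu$, so that
\[
1/n\leq h\leq2\rho/n\leq2,\qquad (n+1)h\leq3\rho .
\]
For $S\subset\{0,\dots,n\}$ and $\nu>0$, let $\beta^S_\nu$ minimise $\sum_{i\notin S}(Y_i-\scal{X_i,\beta})^2+\nu|\beta|_2^2$. Then $\Delta$ compares the costs at $Z_0$ of $\beta^{\{0\}}_{\mu+\delta}$ and $\beta^{\{0,1\}}_{\mu}$, with $\delta=\lambda$. All our upper bounds on $\Delta$ are proved for an arbitrary $\delta\in[0,\lambda]$, which will later allow the penalty to vary with $n$. Define
\[
A=\sum_{i=0}^nX_iX_i^T+\mu I_d,\qquad b=\beta^{\emptyset}_\mu,\qquad u_i=A^{-1/2}X_i,\qquad e_i=Y_i-\scal{X_i,b}.
\]
We encode the change of penalty as one more observation, with index $*$:
\[
w=\frac{(n-1)\delta}{\sqrt\mu}\,A(A+\delta I_d)^{-1}b,\qquad e_*=|w|_2,\qquad u_*=\sqrt\mu\,A^{-1/2}\frac{w}{|w|_2},
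\]
and $u_*=0$ if $w=0$. For $i,j\in J=\{0,\dots,n,*\}$ let $H_{ij}=\scal{u_i,u_j}$, and for $0\leq i\leq n$ let
\[
g_i=H_{i*}e_*=(n-1)\,\delta\,X_i^T(A+\delta I_d)^{-1}b .
\]
With $V=\sum_{i=0}^nY_i^2$, we have
\begin{equation}\label{eq.frame}
\sum_{i\in J}u_iu_i^T\preceq I_d,\qquad \sum_{i\in J}e_i^2\leq\sum_{i=0}^ne_i^2+\mu|b|_2^2\leq V.
\end{equation}
The last inequality compares the objective at $b$ and at $0$. By \eqref{eq.frame}, the matrix $H$ has operator norm at most $1$. Since $|u_i|_2^2\leq h$ for $i\neq*$, we also get
\begin{equation}\label{eq.rows}
|H_{ij}|\leq h\quad\text{and}\quad\sum_{l\in J}H_{il}^2\leq h\qquad(0\leq i,j\leq n).
\end{equation}
Finally, $A$, $b$ and $w$ are symmetric functions of $Z_0,\dots,Z_n$. The law of $(e_i,e_j,H_{ij},g_i)$ is therefore the same for all $i\neq j$ in $\{0,\dots,n\}$, a fact we refer to as exchangeability.

\begin{lem}\label{lem.norms}
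Write $[v]_s=\big(\frac1{n+1}\sum_{i=0}^n|v_i|^s\big)^{1/s}$. For every $s\in[2,\infty)$, both $[e]_s$ and $[g]_s$ are at most $3\rho^{1/2-1/s}[Y]_s$. Consequently, both $\norm{e_0}_s$ and $\norm{g_0}_s$ are at most $3\rho^{1/2-1/s}\norm{Y}_s$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem.norms}]
Let $v$ be either $g$ or the vector of fitted values $\scal{X_i,b}=\sum_{j=0}^nH_{ij}Y_j$. In both cases \eqref{eq.frame} and \eqref{eq.rows} give $\sum_iv_i^2\leq V$ and $\max_iv_i^2\leq hV$. As $V=(n+1)[Y]_2^2$,
\[
[v]_s^s\leq\frac{(hV)^{s/2-1}V}{n+1}\leq(3\rho)^{s/2-1}[Y]_2^s .
\]
The first claim follows from $[Y]_2\leq[Y]_s$, the triangle inequality and $\rho\geq1$. The second follows because $\E[v]_s^s=\E|v_0|^s$ for $v=e$, $g$ or $Y$.
\end{proof}

\begin{lem}\label{lem.expansion}
We have $c(\A_\lambda(\tau_1(\D),X_0),Y_0)\leq C(e_0^2+e_1^2)$ and
\[
|\Delta|\leq2(1+h)^3\paren{|e_0H_{01}e_1|+\frac{|e_0g_0|}{n-1}}+R,
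\]
where $\norm{R}_q\leq Ch\,\rho^{2-2/q}\norm{Y}_{2q}^2/n$ for every $q\in[1,\infty)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem.expansion}]
Let $A_0=A-X_0X_0^T$ and $A_{01}=A_0-X_1X_1^T$. The normal equations give
\begin{align*}
\beta_\mu^{\{0\}}&=b-A_0^{-1}X_0e_0,\\
\beta_\mu^{\{0,1\}}&=\beta_\mu^{\{0\}}-A_{01}^{-1}X_1\big(Y_1-\scal{X_1,\beta_\mu^{\{0\}}}\big),\\
\beta_{\mu+\delta}^{\{0\}}&=\beta_\mu^{\{0\}}-\delta(A_0+\delta I_d)^{-1}\beta_\mu^{\{0\}}.
\end{align*}
The residuals of these three vectors at $Z_0$ are $r$, $r+a$ and $r+a'$ respectively, where
\begin{gather*}
r=(1+X_0^TA_0^{-1}X_0)\,e_0,\qquad a=X_0^TA_{01}^{-1}X_1\paren{e_1+X_1^TA_0^{-1}X_0\,e_0},\\
a'=\delta X_0^T(A_0+\delta I_d)^{-1}\paren{b-A_0^{-1}X_0e_0}.
\end{gather*}
If $M\succeq\mu I_d$ and $|x|_2\leq1$, the Sherman--Morrison identity reads
\begin{equation}\label{eq.SM}
M^{-1}x=(1+x^TM^{-1}x)\,(M+xx^T)^{-1}x,\qquad\text{with } 0\leq x^TM^{-1}x\leq h .
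\end{equation}
We apply it to $(A_{01},X_1)$, $(A_0,X_0)$ and $(A_0+\delta I_d,X_0)$, and use $\delta/\mu^2\leq h/(n-1)$. This yields $|r|\leq(1+h)|e_0|$ and
\[
|a|\leq(1+h)^2|H_{01}|\big(|e_1|+(1+h)|H_{01}e_0|\big),\qquad |a'|\leq\frac{(1+h)|g_0|+h|e_0|}{n-1}.
\]
Since $h\leq2$ and $|H_{01}|\leq1$, we get $(r+a)^2\leq C(e_0^2+e_1^2)$. Moreover $|\Delta|\leq2|r|(|a|+|a'|)+a^2+a'^2$, so the announced inequality holds with
\[
R=C\paren{H_{01}^2(e_0^2+e_1^2)+\frac{he_0^2}{n}+\frac{g_0^2}{n^2}}.
\]
By exchangeability and \eqref{eq.rows},
\[
\E|H_{01}e_1|^{2q}=\E|H_{01}e_0|^{2q}=\E\Big[|e_0|^{2q}\,\frac1n\sum_{j=1}^n|H_{0j}|^{2q}\Big]\leq\frac{h^{2q-1}}{n}\,\E|e_0|^{2q}.
\]
Lemma~\ref{lem.norms} with $s=2q$ then gives
\[
\norm{R}_q\leq C\paren{h^{2-1/q}n^{-1/q}+\frac hn+\frac1{n^2}}\rho^{1-1/q}\norm{Y}_{2q}^2,
\]
and we conclude with $1/n\leq h\leq2\rho/n$.
\end{proof}

The exponent $4/3$ comes from the next inequality, which is deterministic.

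\begin{lem}\label{lem.fourthirds}
Let $H$ be a symmetric matrix with $|H_{ij}|\leq h$ and $\sum_lH_{il}^2\leq h$ for all $i,j$, and with $\norm{H}_F^2\leq F$. For every vector $e$ and every $q\in[1,2]$,
\[
\Big(\sum_{i,j}|e_iH_{ij}e_j|^q\Big)^{1/q}\leq\sqrt2\,h^{2-2/q}F^{(2/q-3/2)_+}|e|_2^2 .
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem.fourthirds}]
The case $q=1$ is the Cauchy--Schwarz inequality, and the case $q=2$ follows from $|H_{ij}|\leq h$. For $q=4/3$, write
\[
|e_iH_{ij}e_j|=|H_{ij}|\max(|e_i|,|e_j|)\times\min(|e_i|,|e_j|).
\]
The squares of the first factor sum to at most $\sum_{i,j}H_{ij}^2(e_i^2+e_j^2)\leq2h|e|_2^2$. The fourth powers of the second factor sum to at most $\sum_{i,j}e_i^2e_j^2=|e|_2^4$. H\"older's inequality with $3/4=1/2+1/4$ gives the bound $\sqrt{2h}\,|e|_2^2$.

The other values of $q$ follow by interpolation. Indeed, the logarithm of the left-hand side is convex in $1/q$, and that of the right-hand side is affine in $1/q$ on $[1/2,3/4]$ and on $[3/4,1]$.
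\end{proof}

For the lower bound, fix an integer $1\leq k\leq m$, view $\R^k$ as a subspace of $\R^d$, and let $v$ be its first basis vector. Put $\alpha=k/(4\rho)\leq1/4$, let $\Theta$ be uniform on the unit sphere of $\R^k$, and define $P_k$ by
\begin{equation}\label{eq.Pk}
(X,Y)=\begin{cases}
(\Theta,0)&\text{with probability }\alpha\quad\text{(a \emph{far} point)},\\
(0,0)&\text{with probability }1/4,\\
(v/\sqrt\rho,1)&\text{with probability }3/4-\alpha .
\end{cases}
\end{equation}
The idea of mixing short covariates labelled $1$ with rare long ones labelled $0$ appears in the excess risk lower bound of \citet{VZ23}. On $\R^k$ we have
\begin{equation}\label{eq.cov}
\rho\,\E[XX^T]=\tfrac14I_k+(\tfrac34-\alpha)vv^T\preceq I_k .
\end{equation}

\begin{lem}\label{lem.lower}
Under $P_k$, for every $q\in[1,\infty]$, $\St_q(\A_\lambda,n)\geq\kappa\,\rho^{2-2/q}k^{2/q-3/2}/n$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem.lower}]
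All the Ridge fits lie in $\R^k$, and we work there. Let $\theta,\theta'$ be independent copies of $\Theta$, independent of $\D'=(Z_2,\dots,Z_n)$. Let $\beta$ and $\beta'$ be the values of $\A_\lambda(\D)$ when $Z_1=(0,0)$ and when $Z_1=(\theta',0)$.

The events $\{Z_0\text{ far},\,Z_1\text{ far}\}$ and $\{Z_0\text{ far},\,Z_1=(0,0)\}$ both have probability at least $\alpha^2$. Hence $\norm{\Delta}_q$ is at least $\alpha^{2/q}$ times the conditional mean of $|\Delta|$ given either of them. The term of $\Delta$ involving $\tau_1(\D)=\D'$ is the same in the two cases, so the triangle inequality gives
\begin{equation}\label{eq.low1}
2\,\St_q(\A_\lambda,n)\geq\alpha^{2/q}\,\E\abs{\scal{\theta,\beta'}^2-\scal{\theta,\beta}^2}.
\end{equation}

Set $M=I_k+\frac\rho n\sum_{i=2}^nX_iX_i^T$, $N=\sum_{i=2}^nY_i$, $a=\scal{\theta,\beta}$ and $a'=\scal{\theta',\beta}$. Then
\[
\beta=\sqrt\rho\,\frac Nn\,M^{-1}v,\qquad\scal{\theta,\beta'}=a-\omega a',\qquad\omega=\frac{(\rho/n)\,\theta^TM^{-1}\theta'}{1+(\rho/n)\,\theta'^TM^{-1}\theta'}.
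\]
Since $\rho\leq n$ and $M\succeq I_k$, we have $\frac{\rho}{2n}|\theta^TM^{-1}\theta'|\leq|\omega|\leq1$. When $|a'|\leq|a|$, it follows that $|(a-\omega a')^2-a^2|=|\omega a'|\,|2a-\omega a'|\geq|\omega aa'|$. The variable $W=|aa'\,\theta^TM^{-1}\theta'|$ is symmetric in $(\theta,\theta')$, and therefore
\begin{equation}\label{eq.low2}
\E\abs{\scal{\theta,\beta'}^2-\scal{\theta,\beta}^2}\geq\frac{\rho}{4n}\,\E W .
\end{equation}

Consider the event $\Omega=\{N\geq n/4,\ v^TMv\leq16,\ \tr M\leq16k\}$, which depends only on $\D'$. The first condition has probability at least $1/2$, because $N$ dominates a binomial variable with parameters $(n-1,1/2)$. By \eqref{eq.cov}, $\E M\preceq2I_k$, so each of the other two fails with probability at most $1/8$. Thus $\Omega$ has probability at least $1/4$.

Every unit vector $y$ satisfies $|M^{-1}y|_2\geq y^TM^{-1}y\geq1/(y^TMy)$. On $\Omega$ this gives $|\beta|_2\geq\sqrt\rho/64$ and, by Jensen's inequality,
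\[
\E\big[\log|M^{-1}\theta'|_2\,\big|\,\D'\big]\geq-\log(\tr M/k)\geq-\log16 .
\]
We apply Lemma~\ref{lem.sphere} to each of the three factors of $W$, conditionally on $\theta'$ for the last one. On $\Omega$ we obtain
\[
\E[W\,|\,\D']\geq\exp\E[\log W\,|\,\D']\geq\kappa\,k^{-3/2}|\beta|_2^2 .
\]
Hence $\E W\geq\kappa\rho k^{-3/2}$, and \eqref{eq.low1} and \eqref{eq.low2} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.rate}]
Under $P_k$ we have $\norm{Y}_{2q}\leq1$. The lower bound is Lemma~\ref{lem.lower} with $k=m$ if $q\leq4/3$, and with $k=1$ otherwise.

For the upper bound, let $q<\infty$ and $\norm{Y}_{2q}=1$. By Lemma~\ref{lem.norms}, $\norm{e_0g_0}_q\leq9\rho^{1-1/q}$. In view of Lemma~\ref{lem.expansion}, it remains to bound $\norm{e_0H_{01}e_1}_q$. Exchangeability gives
\[
\E|e_0H_{01}e_1|^q\leq\frac1{n(n+1)}\,\E\sum_{i,j=0}^n|e_iH_{ij}e_j|^q .
\]
Suppose $q\leq2$. By \eqref{eq.frame} and \eqref{eq.rows}, $\sum_{i,j=0}^nH_{ij}^2\leq\min(d,3\rho)\leq6m$. Lemma~\ref{lem.fourthirds} and $\norm{V}_q\leq n+1$ then yield
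\[
\norm{e_0H_{01}e_1}_q\leq Cn^{-2/q}\,h^{2-2/q}\,m^{(2/q-3/2)_+}\norm{V}_q\leq C\,\Psi_q(d,\rho)/n .
\]
Suppose $q\geq2$. Then $|H_{ij}|\leq h$, Lemma~\ref{lem.norms} and $[Y]_q\leq[Y]_{2q}$ yield
\[
\E|e_0H_{01}e_1|^q\leq\tfrac32\,h^q\,\E[e]_q^{2q}\leq\tfrac32\big(9h\rho^{1-2/q}\big)^q,
\]
so that $\norm{e_0H_{01}e_1}_q\leq C\rho^{2-2/q}/n$. The constants do not depend on $q$, and letting $q\to\infty$ for fixed $P$ covers $q=\infty$.
\end{proof}

\section{Deriving hypothesis stability from projection constants}\label{sec.constant}

At $q=1$, and only there, the rate of Theorem~\ref{thm.rate} stays of order $1/n$ as $\rho$ grows in fixed dimension. We now compute the corresponding constant.

The \emph{projection constant} of a finite-dimensional real normed space $E$ is the infimum of the numbers $L$ such that every Banach space containing $E$ isometrically admits a projection onto $E$ of norm at most $L$. Let $\Lambda_d$ be its supremum over all $E$ of dimension $d$. The study of $\Lambda_d$ goes back to \citet{Gr60}, and \citet{KS71} proved that $\Lambda_d\leq\sqrt d$.

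\begin{thm}\label{thm.constant}
\begin{enumerate}
\item[(i)] For all $n\geq2$, $d\geq1$ and $1\leq\rho\leq n$,
\[
n\,\St_1^\star(\A_\lambda,n)\leq\paren{1+C\frac\rho n}\min\big(2\Lambda_d,\ 2+\sqrt\rho\big).
\]
\item[(ii)] As $\rho\to\infty$ and $\rho/n\to0$, uniformly in $d$,
\[
n\,\St_1^\star(\A_\lambda,n)=(1+o(1))\,\frac{2\rho}{\rho+m}\,\Lambda_m .
\]
In particular, $n\,\St_1^\star(\A_\lambda,n)$ tends to $2\Lambda_d$ if $d$ is fixed, and is equivalent to $\sqrt\rho$ if $d\geq\rho$.
\end{enumerate}
\end{thm}

The known values of $\Lambda_d$ (Lemma~\ref{lem.values}) give the following limits:
\[
\begin{array}{c|ccccc}
d&1&2&3&7&23\\\hline
\lim n\,\St_1^\star(\A_\lambda,n)&2&8/3&1+\sqrt5&5&28/3
\end{array}
\]
In these dimensions, a least stable distribution has pure noise for labels, and covariates spread evenly over $d(d+1)/2$ equiangular lines. For $d=2$ these are the three long diagonals of a regular hexagon, and for $d=3$ the six long diagonals of an icosahedron. The value $8/3$ is equivalent to Gr\"unbaum's conjecture $\Lambda_2=4/3$, proved by \citet{CL10}.

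We prove the two directions in separate lemmas.

\begin{lem}\label{lem.sharp.upper}
Let $1\leq\rho\leq n$ and $\bar m=\min(d,\rho)$. For every $\delta\in[0,\lambda]$,
\[
n\,\E|\Delta|\leq2\paren{1+C\frac\rho n}\min\paren{\Lambda_d,\ 1+\frac{\rho\sqrt{\bar m}}{\rho+\bar m}}\norm{Y}_2^2 .
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem.sharp.upper}]
Let $T=\sum_{i,j\in J}|e_iH_{ij}e_j|$, in which each term $|e_ig_i|$ appears twice. By exchangeability and $1/(n-1)\leq2/n$,
\[
\E|e_0H_{01}e_1|+\frac{\E|e_0g_0|}{n-1}\leq\frac{\E T}{n(n+1)}.
\]
Lemma~\ref{lem.expansion} thus gives
\begin{equation}\label{eq.T}
n\,\E|\Delta|\leq2(1+h)^3\,\frac{\E T}{n+1}+Ch\norm{Y}_2^2 .
\end{equation}
We bound $T$ in two ways. First, \eqref{eq.frame} and \eqref{eq.subframe} give $T\leq\Lambda_dV$. Second, by the Cauchy--Schwarz inequality,
\[
T\leq V\norm{H}_F=V\,\Big\Vert\sum_{i\in J}u_iu_i^T\Big\Vert_F\leq V\bigg(1+\Big(\sum_{l=1}^d\varphi(s_l)\Big)^{1/2}\bigg),\qquad\varphi(s)=\frac{s^2}{(1+s)^2}.
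\]
Here $s_1,\dots,s_d$ are the eigenvalues of $\mu^{-1}\sum_{i=0}^nX_iX_i^T$, and their sum is at most $\frac{n+1}{n-1}\rho$. Let $\bar\varphi(s)=s/4$ on $[0,1]$ and $\bar\varphi=\varphi$ on $[1,\infty)$. This function is concave and nondecreasing, vanishes at $0$, and dominates $\varphi$. Therefore
\[
\sum_{l=1}^d\varphi(s_l)\leq\frac{n+1}{n-1}\,d\,\bar\varphi\paren{\frac\rho d}=\frac{n+1}{n-1}\paren{\frac{\rho\sqrt{\bar m}}{\rho+\bar m}}^2 .
\]
We insert both bounds in \eqref{eq.T} and use $\E V=(n+1)\norm{Y}_2^2$. The minimum in the statement is at least $1$, so all the error terms are absorbed in the factor $1+C\rho/n$.
\end{proof}

The second design below is built from the lines of a finite plane, in the manner of the Steiner frames of \citet{FMT12}.

\begin{lem}\label{lem.sharp.lower}
\begin{enumerate}
\item[(i)] If $d$ is fixed, $n\to\infty$ and $\rho\to\infty$, then $\liminf n\,\St_1^\star(\A_\lambda,n)\geq2\Lambda_d$.
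\item[(ii)] For every prime $p\leq\sqrt d$, we have $\Lambda_d\geq p^2/(p+1)$ and
\[
n\,\St_1^\star(\A_\lambda,n)\geq\frac{1}{1+\rho/n}\cdot\frac{2\rho}{\rho+p^2}\cdot\frac{p^2}{p+1}.
\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem.sharp.lower}]
Let $Y$ be a uniform sign independent of $X$. The prediction at $X_0$ is $\sum_{i=1}^n\omega_iY_i$, where $\omega_i=X_0^T\big(\sum_{j=1}^nX_jX_j^T+n\lambda I_d\big)^{-1}X_i$. Since $\tau_1(\D)$ does not involve $Y_1$, the conditional mean of $\Delta Y_0Y_1$ given the covariates is $-2\omega_1$. Hence
\begin{equation}\label{eq.signs}
\St_1^\star(\A_\lambda,n)\geq\E|\Delta|\geq2\,\E|\omega_1| .
\end{equation}

For $(i)$, let $U$ be finitely supported with $\E[UU^T]=I_d$, and let $X$ be a multiple of $U$ satisfying \eqref{XBd}. By the law of large numbers, $n\omega_1\to\scal{U_0,U_1}$ almost surely. Fatou's lemma and \eqref{eq.isotropic} give the claim.

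For $(ii)$, work in $\R^{p^2}$ and index the coordinates by the plane $\mathbb F_p^2$. Draw an affine line uniformly at random. Let $X$ have independent uniform entries $\pm p^{-1/2}$ on this line, and zeros elsewhere. Then $|X|_2=1$ and $\E[XX^T]=p^{-2}I_{p^2}$. With probability $p/(p+1)$, two independent lines meet in exactly one point, and then $|\scal{X_0,X_1}|=1/p$. So $\E|\scal{X_0,X_1}|\geq1/(p+1)$, and \eqref{eq.isotropic} with $U=pX$ gives $\Lambda_d\geq\Lambda_{p^2}\geq p^2/(p+1)$.

Let $G=\sum_{j=2}^nX_jX_j^T+n\lambda I_{p^2}$. The law of $X$ is invariant under sign changes of the coordinates and under translations of $\mathbb F_p^2$. Hence $\E[G^{-1}]=\gamma I_{p^2}$ for some $\gamma$, and $(G^{-1})_{11}\geq1/G_{11}$ gives
\[
\gamma\geq\frac1{\E G_{11}}\geq\frac{\rho\,p^2}{n(\rho+p^2)} .
\]
By the identity in \eqref{eq.SM}, $|\omega_1|\geq|X_0^TG^{-1}X_1|/(1+\rho/n)$. As $G$ is independent of $(X_0,X_1)$, Jensen's inequality gives $\E|X_0^TG^{-1}X_1|\geq\gamma/(p+1)$. We conclude with \eqref{eq.signs}.
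\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.constant}]
Claim $(i)$ follows from Lemma~\ref{lem.sharp.upper} and $\rho+\bar m\geq2\sqrt{\rho\bar m}$.

For claim $(ii)$, take any sequence $(n,d,\rho)$ with $\rho\to\infty$ and $\rho/n\to0$. By passing to subsequences, we may assume that $d$ is constant or tends to infinity. In the first case $m=d$ eventually, and Lemmas~\ref{lem.sharp.upper} and~\ref{lem.sharp.lower}$(i)$ give the limit $2\Lambda_d$. In the second case $m\to\infty$ and $\bar m/m\to1$. By the prime number theorem, the largest prime $p\leq\sqrt m$ satisfies $p/\sqrt m\to1$. Then $p^2/(p+1)\leq\Lambda_m\leq\sqrt m$ shows that $\Lambda_m\sim\sqrt m$, and Lemmas~\ref{lem.sharp.upper} and~\ref{lem.sharp.lower}$(ii)$ show that $n\,\St_1^\star(\A_\lambda,n)\sim2\rho\sqrt m/(\rho+m)$.
\end{proof}

\section{Stability lower bounds for all consistent algorithms}\label{sec.all}

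One could hope that another algorithm would reach the same target as Ridge more stably. We now show that, asymptotically, none does.

For $\lambda\geq0$, let $\beta_\lambda(P)$ minimise $\E(Y-\scal{X,\beta})^2+\lambda|\beta|_2^2$ over the linear span of the support of $X$. On this span the matrix $\Sigma_\lambda=\E[XX^T]+\lambda I$ is invertible.

\begin{defn}
An algorithm $\A$ is \emph{$\lambda$-consistent} if, for every finitely supported $P$ satisfying \eqref{XBd} and every $x$ in the support of $X$, $\A(\D,x)\to\scal{\beta_\lambda(P),x}$ in probability as $n\to\infty$.
\end{defn}

The predictors need not be linear. When they are, $0$-consistency only asks that the excess risk tend to zero in probability for each such $P$, at no particular rate.

\begin{thm}\label{thm.all}
Fix the dimension $d$.
\begin{enumerate}
\item[(i)] Every $0$-consistent algorithm satisfies $\liminf_nn\,\St_1^\star(\A,n)\geq2\Lambda_d$. Ridge with penalty $\lambda_n=B_X^2/\sqrt n$ is $0$-consistent and satisfies $\lim_nn\,\St_1^\star(\A,n)=2\Lambda_d$.
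\item[(ii)] Every $0$-consistent algorithm satisfies $n\,\St_q^\star(\A,n)\to\infty$ for all $q>1$.
\item[(iii)] If $0<\lambda\leq B_X^2$, every $\lambda$-consistent algorithm satisfies $\liminf_nn\,\St_q^\star(\A,n)\geq\kappa\,\Psi_q(d,\rho)$ for all $q\in[1,\infty]$.
\end{enumerate}
\end{thm}

Thus $2\Lambda_d/n$ is the best hypothesis stability with which linear regression can be solved. Likewise, the change of regime at $q=4/3$ is forced by the target $\beta_\lambda(P)$, whichever way it is estimated.

The key step shows that stability controls the derivative of the target with respect to $P$. As in the van Trees inequality \citep{GL95}, we average over a small neighbourhood of $P$ and integrate by parts, so that no regularity is required of $\A$.

\begin{prop}\label{prop.derivative}
Let $\A$ be $\lambda$-consistent, and let $P$ have finite support $\mathcal Z$, satisfy \eqref{XBd}, and have $\norm{Y}_2>0$. For $z=(x,y)$ and $z'=(x',y')$ in $\mathcal Z$, set
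\[
K(z,z')=2\big(y-\scal{x,\beta_\lambda(P)}\big)\big(y'-\scal{x',\beta_\lambda(P)}\big)\,x^T\Sigma_\lambda^{-1}x' .
\]
Let $\psi:\mathcal Z^2\to\R$ satisfy $\E\psi(z,Z_1)=0$ for every $z$. Then, with $1/q+1/q'=1$,
\[
\E\big[(\psi K)(Z_0,Z_1)\big]\leq\norm{\psi(Z_0,Z_1)}_{q'}\norm{Y}_{2q}^2\ \liminf_nn\,\St_q^\star(\A,n).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop.derivative}]
Let $\mathcal U$ be a closed ball centred at $P$ in the interior of the simplex of laws on $\mathcal Z$. For $Q\in\mathcal U$, let $\ell(Q,z)=(y-\scal{x,\beta_\lambda(Q)})^2$, which is smooth in $Q$. For each $z$, the vector $\nu_z(z')=-\psi(z,z')P(z')$ sums to zero, so it is tangent to the simplex. Differentiating the normal equations in this direction gives
\begin{equation}\label{eq.influence}
\sum_zP(z)\,\partial_{\nu_z}\ell(P,z)=\E\big[(\psi K)(Z_0,Z_1)\big].
\end{equation}

Fix $t>\max_{\mathcal U\times\mathcal Z}\ell$ and let $\ell_n(Q,z)=\E_Q\big[t\wedge c(\A(\D,x),y)\big]$. This is a polynomial in $Q$, bounded by $t$ on $\mathcal U$, and it converges pointwise to $\ell$ on $\mathcal U$ by consistency. Since $\A$ is symmetric,
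\[
\partial_{\nu_z}\ell_n(Q,z)=n\sum_{z'}\nu_z(z')\,\E_Q\big[t\wedge c(\A(\D,x),y)-t\wedge c(\A(\tau_1(\D),x),y)\,\big|\,Z_1=z'\big].
\]
The subtracted term contributes nothing, because it does not depend on $z'$ and $\nu_z$ sums to zero. Let $\psi_Q(z,z')=\psi(z,z')P(z)P(z')/(Q(z)Q(z'))$. Truncation at $t$ is $1$-Lipschitz, so H\"older's inequality gives
\[
\sum_zP(z)\,\partial_{\nu_z}\ell_n(Q,z)\leq n\,\E_Q\abs{\psi_Q(Z_0,Z_1)\,\Delta}\leq L_{\mathcal U}\,n\,\St_q^\star(\A,n),
\]
where $L_{\mathcal U}=\max_{Q\in\mathcal U}\norm{\psi_Q}_{L^{q'}(Q\otimes Q)}\norm{Y}^2_{L^{2q}(Q)}$.

Let $\pi$ be a smooth probability density on the simplex, supported in $\mathcal U$. By integration by parts and dominated convergence,
\[
\int\pi\,\partial_{\nu_z}\ell_n=-\int\ell_n\,\partial_{\nu_z}\pi\ \longrightarrow\ -\int\ell\,\partial_{\nu_z}\pi=\int\pi\,\partial_{\nu_z}\ell .
\]
Hence $\sum_zP(z)\int\pi\,\partial_{\nu_z}\ell\leq L_{\mathcal U}\liminf_nn\,\St_q^\star(\A,n)$. We shrink $\mathcal U$ to $\{P\}$ and use \eqref{eq.influence}.
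\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.all}]
For claim $(i)$, take $U$, $X$ and $Y$ as in the proof of Lemma~\ref{lem.sharp.lower}$(i)$. Then $\beta_0(P)=0$ and $K(Z_0,Z_1)=2Y_0Y_1\scal{U_0,U_1}$. The function $\psi=\sgn K$ is centred in its second argument, so Proposition~\ref{prop.derivative} and \eqref{eq.isotropic} give the lower bound. Ridge with penalty $\lambda_n$ is $0$-consistent by the law of large numbers. Its stability at size $n$ is covered by Lemma~\ref{lem.sharp.upper}, with $\lambda=\lambda_{n-1}$, $\rho=\sqrt{n-1}$ and $\delta=\sqrt n-\sqrt{n-1}\in[0,\lambda]$. This gives the matching upper bound.

We prove claims $(ii)$ and $(iii)$ together. Let $\rho\geq1$ be arbitrary if $\lambda=0$, and let $\rho=1/\lambda$ otherwise. For $1\leq k\leq m$, define $P$ by \eqref{eq.Pk}, but with $\Theta$ uniform on $\{\pm k^{-1/2}\}^k$. Equation~\eqref{eq.cov} still holds, so $\Sigma_\lambda$ is diagonal with entries in $(0,2/\rho]$. It follows that $\beta_\lambda(P)=\beta_1v$ with $\beta_1\geq\sqrt\rho/4$, and every far point has a residual of modulus $\beta_1/\sqrt k$. For independent copies $\theta,\theta'$ of $\Theta$, Khintchine's inequality gives $\E|\theta^T\Sigma_\lambda^{-1}\theta'|\geq\kappa\rho/\sqrt k$. Therefore
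\[
\E\big[\,|K(Z_0,Z_1)|\ \big|\ Z_0\text{ and }Z_1\text{ far}\,\big]\geq\kappa\,\rho^2k^{-3/2}.
\]
Let $\psi=\sgn K$ on pairs of far points. For $z$ far, let $\psi(z,(0,0))=-4\sum_{z'\text{ far}}P(z')\sgn K(z,z')$, and let $\psi=0$ elsewhere. Then $\psi$ is centred in its second argument, $|\psi|\leq1$ and $\E|\psi|\leq2\alpha^2$, so $\norm{\psi}_{q'}\leq2\alpha^{2/q'}$. Since $K(z,(0,0))=0$, we also have $\E[\psi K]\geq\kappa\alpha^2\rho^2k^{-3/2}$. Proposition~\ref{prop.derivative} yields
\[
\liminf_nn\,\St_q^\star(\A,n)\geq\kappa\,\rho^{2-2/q}k^{2/q-3/2}.
\]
Choosing the better of $k=1$ and $k=m$ proves $(iii)$. Choosing $k=1$ and letting $\rho\to\infty$ proves $(ii)$.
\end{proof}

\section{Application to the Leave-one-Out estimator}\label{sec.loo}

The prediction error is $\Lo_P(\A(\D))=\E[c(\A(\D,X_0),Y_0)\,|\,\D]$, and its LoO estimator is
\[
\Rh_1(\A,\D)=\frac1n\sum_{i=1}^nc\paren{\A(\tau_i(\D),X_i),Y_i}.
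\]

\begin{cor}\label{cor.loo}
Let $n\geq2$ and $1\leq\rho\leq n$. Under \eqref{XBd}, in any dimension,
\[
\norm{\Rh_1(\A_\lambda,\D)-\Lo_P(\A_\lambda(\D))}_2\leq C\sqrt{\frac\rho n}\,\norm{Y}_4^2 .
\]
Conversely, for every statistic $\Rh(\D)$ there is a law $P$ satisfying \eqref{XBd}, with $d=1$ and labels in $\{0,1\}$, such that $\E\big|\Rh(\D)-\Lo_P(\A_\lambda(\D))\big|\geq\kappa\sqrt{\rho/n}$.
\end{cor}

The LoO is thus uniformly consistent for Ridge as soon as $\rho=o(n)$. The bound of \citet[Corollary~1]{CG16} is of order $\rho^3/\sqrt n$ and requires $\rho=o(n^{1/6})$. Theorem~\ref{thm.rate} also gives the exact reach of their general condition $\St_q=o(n^{-1/2})$. For $q\geq2$, Ridge meets it uniformly in $P$ if and only if $\rho=o(n^{q/(4q-4)})$.

\begin{proof}[Proof of Corollary~\ref{cor.loo}]
Theorem~\ref{thm.rate} gives $\St_2(\A_\lambda,n)\leq C(\rho/n)\norm{Y}_4^2$. Lemmas~\ref{lem.norms} and~\ref{lem.expansion} give
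\[
\norm{c(\A_\lambda(\tau_1(\D),X_0),Y_0)}_2\leq C\sqrt\rho\,\norm{Y}_4^2 .
\]
The upper bound follows from Lemma~\ref{lem.loo}.

For the converse we use Le Cam's two-point method. Let $P=P_1$ be given by \eqref{eq.Pk}, so that $\alpha=1/(4\rho)$, and set $\eta=\frac14\sqrt{\rho/n}$. Obtain $P'$ by moving mass $\eta\alpha$ from $(0,0)$ to the two far points, in equal parts. For every sample, $\hat\beta=\A_\lambda(\D)$ satisfies $\Lo_{P'}(\hat\beta)-\Lo_P(\hat\beta)=\eta\alpha\hat\beta^2$. The argument of Lemma~\ref{lem.lower}, with $M$ and $N$ built from all of $\D$, shows that $|\hat\beta|\geq\sqrt\rho/64$ with probability at least $1/4$ under $P$. Moreover
\[
\chi^2(P',P)=(\eta\alpha)^2(1/\alpha+4)\leq\frac1{32n},
\]
so by Pinsker's inequality the two laws of $\D$ are within $1/8$ in total variation. Their minimum therefore gives mass at least $1/8$ to $\{|\hat\beta|\geq\sqrt\rho/64\}$. The mean absolute errors of $\Rh$ under $P$ and $P'$ thus add up to at least $\eta\alpha\rho/(8\cdot64^2)\geq\kappa\sqrt{\rho/n}$.
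\end{proof}

\section{Perspectives}\label{sec.persp}

We have determined the worst-case $L^q$ stability of Ridge regression for $1\leq\rho\leq n$, found its leading constant at $q=1$, and shown that no consistent algorithm improves on either asymptotically.

Two questions about Ridge remain. The first is the range $\rho\gg n$, where leverage scores can approach one and the expansion of Lemma~\ref{lem.expansion} no longer applies. The second is the leading constant for $q>1$.

Beyond Ridge, Theorem~\ref{thm.all}$(ii)$ shows that for $q>1$ consistency has a cost in stability, but it does not quantify this cost at a given excess risk and sample size. It would also be interesting to know whether projection constants govern the hypothesis stability of other smooth empirical risk minimisers, whose influence functions have the same bilinear form as $K$.

\appendix

\section{Technical results}\label{sec.app}

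\begin{lem}[\citealp{CL09}; see also \citealp{FS17}]\label{lem.CL}
For every $d\geq1$,
\[
\Lambda_d=\sup\Big\{\sum_{i,j=1}^Nt_it_j\,|\scal{u_i,u_j}|\ :\ N\geq d,\ t\in\R_+^N,\ |t|_2=1,\ u_i\in\R^d,\ \sum_{i=1}^Nu_iu_i^T=I_d\Big\}.
\]
\end{lem}

We use this formula in two forms. First, a finite family with $\sum_iu_iu_i^T\preceq I_d$ can be completed to one with equality by adding vectors of weight zero. So for such a family and all real numbers $e_i$,
\begin{equation}\label{eq.subframe}
\sum_{i,j}|e_ie_j\scal{u_i,u_j}|\leq\Lambda_d\sum_ie_i^2 .
\end{equation}
In particular $\Lambda_d$ is nondecreasing in $d$. Second, we may assume by continuity that all the $t_i$ are positive, and let $U=u_i/t_i$ with probability $t_i^2$. With $U'$ an independent copy of $U$, this gives
\begin{equation}\label{eq.isotropic}
\Lambda_d=\sup\big\{\E|\scal{U,U'}|\ :\ U\text{ finitely supported in }\R^d,\ \E[UU^T]=I_d\big\}.
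\end{equation}

The next bound was stated by \citet{KT94}. A complete proof, building on \citet{BC20}, is due to \citet{DL23}. We use it only for the numerical values that follow Theorem~\ref{thm.constant}.

\begin{lem}[\citealp{DL23}]\label{lem.values}
We have $\Lambda_d\leq\big(2+(d-1)\sqrt{d+2}\big)/(d+1)$. Equality holds when $\R^d$ contains $d(d+1)/2$ equiangular lines, which is the case for $d\in\{1,2,3,7,23\}$.
\end{lem}

\begin{lem}\label{lem.sphere}
If $\theta$ is uniform on the unit sphere of $\R^k$ and $y\neq0$, then $\E\log|\scal{\theta,y}|\geq\log(\kappa|y|_2/\sqrt k)$.
\end{lem}

\begin{proof}
Write a standard Gaussian vector as $\zeta=|\zeta|_2\,\theta$. Then $\E\log|\scal{\theta,y}|=\log|y|_2+\E\log|\zeta_1|-\E\log|\zeta|_2$. The term $\E\log|\zeta_1|$ is a finite constant, and $\E\log|\zeta|_2\leq\log\sqrt k$.
\end{proof}

The last lemma is a standard covariance computation \citep[see][]{BKZ20,ZRM26}. We include a proof because we need it in terms of $\St_2(\A,n)$ alone.

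\begin{lem}\label{lem.loo}
For every symmetric algorithm $\A$ and $n\geq2$,
\[
\norm{\Rh_1(\A,\D)-\Lo_P(\A(\D))}_2\leq3\,\St_2(\A,n)+n^{-1/2}\norm{c(\A(\tau_1(\D),X_0),Y_0)}_2 .
\]
\end{lem}

\begin{proof}
Let $\xi_i=c(\A(\tau_i(\D),X_i),Y_i)-\Lo_P(\A(\tau_i(\D)))$. By Jensen's inequality, $\Rh_1(\A,\D)-\Lo_P(\A(\D))$ is within $\St_2(\A,n)$ of $\frac1n\sum_i\xi_i$ in $L^2$. For $j\neq i$, let $\xi_i^j$ be $\xi_i$ with $Z_j$ replaced by an independent copy. Both $\xi_i$ and $\xi_i^j$ have mean zero in $Z_i$, and $\xi_j^i$ does not depend on $Z_i$. The same holds with $i$ and $j$ exchanged, so
\[
\E[\xi_i\xi_j]=\E\big[(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)\big].
\]
The training samples of $\xi_i$ and $\xi_i^j$ are both obtained by removing one point from the same $n$-sample, which is independent of $Z_i$. Conditional centring does not increase the $L^2$ norm, so $\Vert\xi_i-\xi_i^j\Vert_2\leq2\St_2(\A,n)$. Hence $\E(\frac1n\sum_i\xi_i)^2\leq4\St_2(\A,n)^2+\E[\xi_1^2]/n$, and the claim follows.
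\end{proof}

\end{document}
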